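\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,mdframed,enumitem,algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\hb}{\widehat\beta}
\newcommand{\bmin}{\beta_{\min}}
\DeclareMathOperator{\sign}{sign}

\title{High-dimensional online learning via score transport:\\
Oracle accuracy with linear memory and arbitrary batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent online estimators for sparse generalized linear models have error bounds that stay
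stable over infinitely many batches. They store a $p\times p$ matrix, and their guarantees
require large batches and a sample size quadratic in the sparsity $s$. We remove all three
requirements and sharpen the bounds. Our estimator carries one score vector along a slowly
moving path and thresholds it. For i.i.d.\ observations in batches of any size, it satisfies
an oracle inequality at all batches simultaneously. Without knowing $s$, it attains the
minimax squared error $s\log(ep/s)/N$, and it attains the oracle error $s/N$ at the order
of signal strength that is needed offline. Uniformity over batches adds at most
$(\log\log N)/N$, and we determine the exact order of this cost for every batch schedule.
With a second choice of thresholds we prove exact sign recovery and first-order equivalence
with the estimator that knows the support. A blocked variant covers covariate distributions
that change over time.
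\end{abstract}

\section{Introduction}

Many data streams are too long and too wide to be kept. An estimate must then be revised
from the newest batch and a small summary of the past. The simplest case is the linear model
\[
Y_{\mathcal I_b}=X_{\mathcal I_b}\beta^*+\varepsilon_{\mathcal I_b}\in\R^{n_b},\qquad b=1,2,\dots,
\]
in which $\beta^*\in\R^p$ has $s$ nonzero entries, and $N_b=n_1+\dots+n_b$ observations have
been seen after batch $b$. For this model and for generalized linear models (GLMs), Liu, Li,
Yang and Yin \cite{LLYY} obtained squared error of order $s(\log p+\log b)/N_b$ for all $b$ at
once. Their bound improves to $(s+\log b)/N_b$ when the sample is large and the signals are
strong. We strengthen both guarantees, with a summary of size $O(p)$ in place of $O(p^2)$.

\subsection{Related work and contributions}

\paragraph{Batch sizes and storage}
Renewable estimation \cite{LS} replaces past losses by a quadratic surrogate. The asynchronous
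decomposition of \cite{LLYY} keeps the linear part of that surrogate, which prevents the
constants from growing with $b$. Gao et al.\ \cite{GPGL} and Ham, Yu and Jacobson \cite{HYJ}
use the same correction. All three store a Hessian and need restricted curvature in every
batch, which takes $n_b\gtrsim s\log p$. For non-quadratic losses their explicit rates assume
at least $N_b\gtrsim s^2\log p$; see \cite[Theorem 3]{LLYY}, \cite[Theorem 1]{GPGL} and
\cite[Corollary 1]{HYJ}. Yang and Sun \cite{YS} study online hard thresholding with a relaxed
sparsity level, including a version with no initial batch.

Linear storage is known to suffice for Lasso-type rates. This is achieved by multistage dual
averaging or mirror descent \cite{ANW,IBJP}, and by streaming soft thresholding under an
irrepresentable condition \cite{SWL}. For the linear model with dependent data, Shen, Zhang
and Zhou \cite{SZZ} give a linear-storage method that enlarges its support in stages and is
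optimal in the long run.

\paragraph{Signal strength}
The minimax squared error is of order $s\log(ep/s)/N$ \cite{RWY}. It drops to $s/N$ when the
smallest signal exceeds a multiple of $\sqrt{\log(ep/s)/N}$, and this order of signal strength
is necessary already for orthogonal designs \cite{Nd}. Convex penalties do not in general
deliver this gain \cite{Be}. Offline, sorted concave penalties do \cite{FZ}. Online, oracle
results are proved in \cite{LLYY}, and in \cite{HYJ}, which also gives strong oracle properties
and Bahadur representations. Both iterate on the stored Hessian.

\begin{mdframed}\itshape
\textbf{Question 1:} Can a one-pass method with $O(p)$ storage and arbitrary batches reach the
oracle rate, and recover the support, at the signal strength required offline?
\end{mdframed}

\paragraph{The cost of uniformity}
In \cite{LLYY}, covering all batches costs $s\log b$ in the general bound and $\log b$ in the
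oracle bound. When a scalar parameter is estimated after every observation, the unavoidable
cost is only $\log\log N$ \cite{Fa,DH}.

\begin{mdframed}\itshape
\textbf{Question 2:} For a given batch schedule, what does a guarantee over all batches cost?
\end{mdframed}

\paragraph{Main contributions}
Count the dyadic scales visited by the first $b$ batches:
\[
r_b=\big|\{\lfloor\log_2N_j\rfloor:\ j\le b\}\big|\ \le\ \min\{b,\,1+\log_2N_b\}.
\]
Theorem~\ref{th:main} is an oracle inequality for general losses. It contains both the minimax
rate and the oracle rate. Theorem~\ref{th:select} adds sign recovery and efficiency, without
an incoherence condition (\textbf{Question 1}). The cost of uniformity is an additive
$\log r_b$, and Proposition~\ref{pr:lower} shows that no estimator avoids it
(\textbf{Question 2}). Table~\ref{tab} makes the comparison for GLMs.

Theorems~\ref{th:main} and~\ref{th:select} concern i.i.d.\ data, whereas \cite{LLYY} lets the
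covariance vary between batches. Theorem~\ref{th:drift} covers that case. It gives the same
general bound, and it gives the oracle rate under a signal condition that is stronger by an
arbitrarily small power of a logarithm.

\begin{table}[ht]\centering\small
\begin{tabular}{lll}\toprule
 & \cite[Theorems 3 and 4]{LLYY} & This paper\\\midrule
Storage & $p^2$ & $p$\\
Size of the first batch & $s^2\log^2n_1\,\log^2(p\vee n_1)$ & $1$\\
Size of later batches & $s\log p+\log b$ & $1$\\
$N_b\times$ squared error, any signal & $s(\log p+\log b)$ & $s\log(ep/s)+\log r_b$\\
$N_b\times$ squared error, strong signal & $s+\log b$ & $s+\log r_b$\\
\quad required $N_b\bmin^2$ & $\log p+\log b$ & $\log(ep/s)$\\
\quad further requirement on $N_b$ & $s^2\log^2N_b\,\log^3(p\vee N_b)$ & $\log p$\\
Selection errors & $o(s)$ & $s^2/(N_b\log p)$; $0$ for linear models\\\bottomrule
\end{tabular}
\caption{Orders of magnitude for i.i.d.\ GLM data, with the dispersion, $\|\beta^*\|$ and the
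confidence level of constant order. The last row uses the thresholds and conditions of
Theorem~\ref{th:select}. Proposition~\ref{pr:warm} treats large $\|\beta^*\|$.}\label{tab}
\end{table}

\subsection{Notation}
The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and
$|z|_{(1)}\ge\dots\ge|z|_{(p)}$ are the ordered magnitudes of $z\in\R^p$. We identify $\R^S$
with the vectors supported on $S$. For a random vector,
$\|Z\|_{\psi_\alpha}=\sup_{\|u\|=1}\|u^\top Z\|_{\psi_\alpha}$, with the usual Orlicz norms
\cite{Ve}. Throughout, $S$ is the support of $\beta^*$, $s=|S|\ge1$,
$\bmin=\min_{j\in S}|\beta_j^*|$ and $\delta\in(0,1/2]$. Put
\[
\mu_j=\sqrt{\log(ep/j)},\qquad x_b=\log(2r_b^2/\delta).
\]
Unless stated otherwise, constants $C$ depend only on the quantities $M/m$, $\Gamma$ and $A$
introduced below. Their values can change between occurrences.

\section{Methodology}

\subsection{Preliminary}
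Observation $t$ supplies a differentiable random loss $f_t:\R^p\to\R$. The losses are i.i.d.\
unless we say otherwise, with risk $L=\E f_t$ and $\nabla L=\E\nabla f_t$. Let $\cF_t$ be
generated by the first $t$ observations. The batch sizes $n_b\ge1$ are deterministic and
arbitrary.

The method takes a starting point $\beta_0$, for instance zero, and a scale $\nu>0$ that bounds
both the noise level and $\|\beta_0-\beta^*\|$. Let $\cK$ be the closed ball of radius $2\nu$
about $\beta_0$, and let $\Pi$ be the projection onto it. Given curvature bounds $0<m\le M$, set
\[
\epsilon=\frac m{2M},\qquad \rho=1-\epsilon,\qquad \gamma=1+\frac2\epsilon,\qquad
\tau=\frac{1000}{\epsilon^2},\qquad h_t=\min\Big\{1,\frac{\tau\log(et)}t\Big\}.
\]

\subsection{Revisit the asynchronous decomposition}
Write $f^{(j)}$ for the total loss of batch $j$. In \cite{LLYY} the past score at $\beta$ is
replaced by
\[
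\sum_{j<b}\big\{\nabla f^{(j)}(\hb^{(j)})+\nabla^2f^{(j)}(\hb^{(j)})(\beta-\hb^{(j)})\big\}.
\]
This can be evaluated anywhere, so many thresholding iterations can share the same data.

\paragraph{Limitation}
The surrogate needs a matrix, and bounding its Taylor remainders produces the $s^2$ sample
size. The obvious alternative is to spend fresh data on every iteration. However, contracting
the squared error from $s\log p/N$ to $s/N$ takes about $\log\log p$ iterations, and each one
needs enough data to separate the signals from the noise. This suggests that, to match the
offline signal strength, the iterations should share data without sharing a Hessian.

\subsection{Score transport framework}
We keep the cumulative score only at the current point $\beta_t$. When the point moves, the
next observation corrects the score:
\begin{equation}\label{eq:V}
V_t=V_{t-1}+\nabla f_t(\beta_t)+(t-1)\{\nabla f_t(\beta_t)-\nabla f_t(\beta_{t-1})\}.
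\end{equation}
The conditional means of the increments telescope to $t\nabla L(\beta_t)$, so there is no
Taylor remainder. We also impose the speed limit $\|\beta_{t+1}-\beta_t\|\le\tau\nu/t$. It keeps
the noise of each correction at the order of the noise of one observation. Yet it allows a path
of length proportional to $\tau\nu$ between times $N/2$ and $N$. The iterates of a contraction
have bounded total path length, however many of them there are, so this allowance is enough.

Recursion \eqref{eq:V} is the gradient estimator of ROOT-SGD \cite{LMWJ}, a relative of STORM
\cite{CO}. Short steps are used to control a recursive gradient in SPIDER \cite{FLLZ}, and
\cite{DWCR} uses STORM to identify the support under a fixed convex penalty. Our contribution
is to show that, with a nonconvex thresholding map, these devices reduce the streaming problem
to a single denoising problem at the full sample size.

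\subsection{Algorithm implementation}
For $\lambda_1\ge\dots\ge\lambda_p>0$ define
\[
P_\lambda(z)=\arg\min_u\Big\{\tfrac12\|u-z\|^2+\sum_j\lambda_j|u|_{(j)}\Big\},\qquad
\cT_\lambda=\frac{\gamma P_\lambda-P_{\gamma\lambda}}{\gamma-1}.
\]
Here $P_\lambda$ is the SLOPE proximal map \cite{BBSSC}. Such combinations of two proximal maps
were proposed by Suzuki and Yukawa \cite{SY}. For equal weights, $\cT_\lambda$ is firm
thresholding \cite{GB}: it sets entries with $|z_j|\le\lambda$ to zero, keeps entries with
$|z_j|\ge\gamma\lambda$, and interpolates linearly. We write $\cT_t$ for the map with weights
$\lambda_{t,j}=A\nu\sqrt{\ell_{t,j}/t}$, where $A$ is a constant and either
\[
\ell_{t,j}=\log(ep/j)\quad\text{(sorted)}\qquad\text{or}\qquad
\ell_{t,j}=\ell_t:=\log(ep/\delta)+2\log\log(et)\quad\text{(flat)}.
\]
Neither rule involves $s$, $\bmin$ or a time horizon.

\begin{algorithm}[ht]
\caption{Thresholding with score transport}\label{alg}
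\begin{algorithmic}[1]
\State $\beta_1=\beta_0$, \ $V_0=0$
\For{$t=1,2,\dots$}
\State Compute $V_t$ by \eqref{eq:V} and discard observation $t$
\State $\hb_t=\Pi\,\cT_t\big(\beta_t-V_t/(Mt)\big)$
\State $\theta_t=\min\{h_t,\ \tau\nu/(t\|\hb_t-\beta_t\|)\}$, \
$\beta_{t+1}=\beta_t+\theta_t(\hb_t-\beta_t)$ \Comment{$1/0=\infty$}
\State If $t=N_b$, report $\hb^{(b)}=\hb_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Storage}
The algorithm keeps $O(p)$ real numbers. Each observation costs two gradient evaluations and
$O(p\log p)$ further operations, or $O(p)$ under the flat rule.

\section{Non-asymptotic theory}

\subsection{General results}

\begin{assumption}[Population curvature]\label{as:curv}
$L$ is twice continuously differentiable, $\nabla L(\beta^*)=0$, and
$mI\preceq\nabla^2L(\beta)\preceq MI$ on $\cK$.
\end{assumption}

\begin{assumption}[Scale and tails]\label{as:tail}
$\|\beta_0-\beta^*\|\le\nu$, and for all $\beta,\beta'\in\cK$,
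\[
\|\nabla f_t(\beta^*)\|_{\psi_1}\le\Gamma M\nu,\qquad
\|\nabla f_t(\beta)-\nabla f_t(\beta')\|_{\psi_1}\le\Gamma M\|\beta-\beta'\|.
\]
\end{assumption}

\begin{assumption}[Second-order smoothness]\label{as:hess}
With $H=\nabla^2L(\beta^*)$, for all $\beta\in\cK$,
\[
\|\nabla L(\beta)-H(\beta-\beta^*)\|\le\omega M\|\beta-\beta^*\|^2/\nu .
\]
\end{assumption}

Nothing is assumed about the curvature of a single batch, and $f_t$ need not have a second
derivative. Assumption~\ref{as:hess} is used only in Theorem~\ref{th:select}. For least squares
it holds with $\omega=0$.

\begin{proposition}[Transport noise]\label{pr:noise}
Under Assumptions~\ref{as:curv} and~\ref{as:tail}, $V_t/t=\nabla L(\beta_t)-M\xi_t$, where
$\xi_t=t^{-1}\sum_{i\le t}Z_i$ and the $Z_i$ are martingale differences with conditional
$\psi_1$-norm at most $C\nu$. This constant does not depend on $A$.
\end{proposition}

From now on $A\ge A_0$, where $A_0$ is large and depends only on $M/m$ and $\Gamma$. The number
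of strong coordinates at batch $b$ is
\[
k_b=\max\{k:\ |\beta^*|_{(k)}\ge2\gamma\lambda_{N_b,k}\},\qquad\max\emptyset=0 .
\]

\begin{theorem}[General batch]\label{th:main}
Suppose Assumptions~\ref{as:curv} and~\ref{as:tail} hold, and use either threshold rule. With
probability at least $1-\delta$, for every $b$ with $N_b\ge\log(ep)$,
\begin{equation}\label{eq:main}
\|\hb^{(b)}-\beta^*\|^2\le C\Big\{\sum_{j>k_b}|\beta^*|_{(j)}^2+\nu^2\,\frac{k_b+x_b}{N_b}\Big\}.
\end{equation}
On the same event the following hold for every $b\ge1$, with $\ell=\ell_{N_b,s}$.
\begin{enumerate}[label=(\alph*)]
\item $\|\hb^{(b)}-\beta^*\|^2\le C\nu^2(s\ell+x_b)/N_b$.
\item If $N_b\ge\max\{C\nu^2\ell/\bmin^2,\ \log(ep)\}$, then
$\|\hb^{(b)}-\beta^*\|^2\le C\nu^2(s+x_b)/N_b$.
\item If $N_b\ge Cs\ell$ and $x_b\le4s\ell$, then $\|\hb^{(b)}\|_0\le Cs$.
\end{enumerate}
\end{theorem}

In \eqref{eq:main} a weak coordinate costs its square and a strong coordinate costs
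$\nu^2/N_b$, with no factor $\log p$. The gain therefore begins before all signals are strong,
and the inequality is also informative for approximately sparse vectors. The condition
$x_b\le4s\ell$ always holds under the flat rule. Under the sorted rule it holds, for example,
if $\delta=p^{-2}$ and $r_b\le p$.

For variable selection, consider sample sizes satisfying
\begin{equation}\label{eq:cond}
N\ge C_1\max\Big\{\frac{\nu^2\ell_N}{\bmin^2},\ y_N\log(eN)\Big\},\qquad y_N=s+\log(epN/\delta).
\end{equation}
Let $N_*$ be an integer such that \eqref{eq:cond} holds for all $N\ge N_*$. The first-order
expansion of the full-data estimator with known support is
\[
\beta_N^{\rm or}=\beta^*-H_{SS}^{-1}\,\frac1N\sum_{i\le N}\{\nabla f_i(\beta^*)\}_S .
\]

\begin{theorem}[Sign recovery and efficiency]\label{th:select}
Suppose Assumptions~\ref{as:curv}--\ref{as:hess} hold, use the flat rule, and let $C_1$ be
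large enough. Here $C$ and $C_1$ may also depend on $\omega\vee1$.
\begin{enumerate}[label=(\alph*)]
\item With probability at least $1-\delta$, for every $b$ such that $N_b$ satisfies
\eqref{eq:cond},
\[
\big|\{j:\sign\hb_j^{(b)}\ne\sign\beta_j^*\}\big|\le\frac{C\omega^2s^2}{N_b\,\ell_{N_b}} .
\]
In particular, all signs are correct once $N_b\ell_{N_b}>C\omega^2s^2$.
\item For each $b$ with $N_b\ge N_*$ and each $x\in[1,\log(e/\delta)]$, with probability at
least $1-\delta-4e^{-x}$,
\[
\|\hb^{(b)}-\beta^{\rm or}_{N_b}\|\le C\nu\sqrt{\frac{s+x}{N_b}}\,
\Big\{\Big(\frac{N_*}{N_b}\Big)^{1/4}+\frac1{\sqrt{\log(eN_b)}}\Big\}.
\]
\end{enumerate}
\end{theorem}

The remainder in (b) is negligible on the oracle scale whenever $N_b/N_*\to\infty$. This does
not require $N_b\gtrsim s^2$.

The telescoping in \eqref{eq:V} needs a common risk. For changing distributions, fix
$\zeta\in(0,1]$ and cut the stream into consecutive blocks of lengths
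$T_k=\lceil\rho^{-\zeta k}\log(ep)\rceil$, $k\ge1$. Starting from $\vartheta_0=\beta_0$, compute
\begin{equation}\label{eq:block}
\vartheta_k=\Pi\,\cT_{T_k}\Big(\vartheta_{k-1}-\frac1{MT_k}\sum_{t\in\text{block }k}
\nabla f_t(\vartheta_{k-1})\Big),
\end{equation}
and report the latest completed $\vartheta_k$ as $\hb^{(b)}$. Geometric epochs are familiar from
\cite{ANW}. They put no restriction on the batches, since the sum is accumulated in $O(p)$
memory.

\begin{theorem}[Changing distributions]\label{th:drift}
Let the $f_t$ be independent. Suppose each $f_t$ and its risk satisfy
Assumptions~\ref{as:curv} and~\ref{as:tail} with the same $\beta^*,m,M,\Gamma,\nu$. Use either
threshold rule, and let the constants $C$ also depend on $\zeta$. With probability at least
$1-\delta$, for every $b$, the estimator \eqref{eq:block} satisfies parts (a) and (c) of
Theorem~\ref{th:main}, and it satisfies the bound in part (b) provided that
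\[
N_b\ge C\max\{\nu^2\ell^{1+\zeta}/\bmin^2,\ \log^{1+\zeta}(ep)\}.
\]
\end{theorem}

The term $\log r_b$ remains necessary with unlimited storage and a known support.

\begin{proposition}[Lower bound for every schedule]\label{pr:lower}
Let $Y_t=X_t\beta^*+\varepsilon_t$, with independent Rademacher covariates and independent
$N(0,\sigma^2)$ noise. Fix $\beta^\circ$ with $\beta_1^\circ>0$, an integer $B$, and $x\ge1$.
Suppose estimators $\widetilde\beta^{(b)}$, based on the first $N_b$ observations, satisfy
\[
\PP\big(\|\widetilde\beta^{(b)}-\beta^*\|^2<\sigma^2x/N_b\text{ for all }b\le B\big)\ge1-\delta
\]
for every $\beta^*=\beta^\circ+(\phi,0,\dots,0)^\top$ with $\phi\in[0,\sigma]$. Then
$r_B\le20\delta e^{9x}+\log_2(18x)$. In particular, $x\ge\frac19\log(r_B/11)$.
\end{proposition}

\subsection{A GLM example}
Let the pairs $(X_t,Y_t)$ be independent, with $X_t\in\R^{1\times p}$. Given $X_t$, the response
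has density $\exp[\{yX_t\beta^*-g(X_t\beta^*)\}/\sigma^2]$ with respect to a base measure. Take
$f_t(\beta)=g(X_t\beta)-Y_tX_t\beta$, and let $K,U\ge1$.

\begin{assumption}[Design]\label{as:X}
$\|X_t^\top\|_{\psi_2}^2\le K$ and $\E X_t^\top X_t\succeq K^{-1}I$ for all $t$.
\end{assumption}

\begin{assumption}[Link]\label{as:g}
$g\in C^2(\R)$ and $0<g''\le U$. In addition, either (i) $g''\ge1/U$, or
(ii) $\|\beta_0\|+2\nu\le R_0$.
\end{assumption}

The design and curvature conditions of \cite{LLYY} give Assumption~\ref{as:X} and case (i).
Case (ii) includes logistic regression.

\begin{theorem}[Streaming GLM]\label{th:glm}
Suppose Assumptions~\ref{as:X} and~\ref{as:g} hold and
$\nu\ge\max\{\sigma,\|\beta_0-\beta^*\|\}$. Then Assumptions~\ref{as:curv} and~\ref{as:tail}
hold with $m,M,\Gamma$ depending only on $K,U$, and in case (ii) on $g,R_0$. If $g''$ is
$C_g$-Lipschitz, Assumption~\ref{as:hess} holds with $\omega=CC_g\nu$.

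Hence Theorem~\ref{th:drift} applies. For i.i.d.\ data, Theorem~\ref{th:main} applies, and so
does Theorem~\ref{th:select} if $g''$ is Lipschitz. In particular, for $p\ge2$ and the sorted
rule, the respective estimators satisfy, with probability at least $1-p^{-2}$,
\begin{equation}\label{eq:glm}
\|\hb^{(b)}-\beta^*\|^2\le C\nu^2\,\frac{s\log(ep/s)+\log r_b}{N_b}\qquad\text{for every }b\ge1 .
\end{equation}
\end{theorem}

With $\delta=p^{-2}$, condition \eqref{eq:cond} amounts to
\[
N\gtrsim\nu^2(\log p+\log\log N)/\bmin^2+(s+\log p)\log(s+\log p).
\]
In the linear model this suffices for exact recovery. Even offline, exact recovery requires
$N\gtrsim\sigma^2\log(p-s)/\bmin^2$ \cite{Wa}.

If $\|\beta^*\|\lesssim\sigma$, one takes $\beta_0=0$ and $\nu\asymp\sigma$. Larger signals are
handled by the usual restart argument, again in $O(p)$ memory.

\begin{proposition}[Burn-in]\label{pr:warm}
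Suppose Assumptions~\ref{as:X} and~\ref{as:g}(i) hold. Let $s$ and
$R\ge\max\{\|\beta^*\|,2\sigma\}$ be known, and put $J=\lceil\log_2(R/\sigma)\rceil$. One pass
over $N_0\le CJ\{s\log(ep/s)+\log(J/\delta)\}$ observations yields a point $\beta_0$ with
$\|\beta_0-\beta^*\|\le\sigma$, with probability at least $1-\delta$.
\end{proposition}

The theorems then apply to the rest of the stream with $\nu=\sigma$. For batches with
$N_b\ge2N_0$, this at most halves $N_b$ and at most doubles $r_b$.

Under the hypotheses of \cite[Theorem 3]{LLYY} no restart is needed. The first-batch estimator
given there has error $O(\sigma\sqrt{s\log p/n_1})=O(\sigma)$. We can report it while
$N_b<2n_1$ and use it as $\beta_0$ in \eqref{eq:block}. This gives \eqref{eq:glm} with
$\nu\asymp\sigma$ at all later batches, with probability $1-O(p^{-2})$, whatever the size of
$\|\beta^*\|$.

\section{Discussion}
For well-conditioned i.i.d.\ problems, linear storage and small batches change the minimax
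rate, the oracle rate and the signal strength between them by constant factors only. Several
points remain open. Our constants are large and the tuning uses $m,M,\Gamma,\nu$, so a
data-driven version would be useful. We assume population curvature in all directions, as the
GLM theorems of \cite{LLYY} do, while their deterministic theorem needs only restricted
curvature. For nonlinear models our exact recovery result needs $N\gtrsim s^2/\log p$, and we do
not claim that this is necessary. Finally, we do not know whether the factor $\ell^\zeta$ in
Theorem~\ref{th:drift} can be removed in linear memory.

\section{Proof of Proposition~\ref{pr:noise} and Theorem~\ref{th:main}}

Lemmas~\ref{le:bern}--\ref{le:denoise} are stated and proved in Section~\ref{sec:lem}. Under
both threshold rules, $\ell_{t,j}$ is nondecreasing in $t$. For $j\le k$ and $t\le t'$,
\begin{equation}\label{eq:ell}
\ell_{t,j}\ge\mu_j^2\ge1,\qquad0\le\ell_{t,j}-\ell_{t,k}\le\log(k/j),\qquad
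\ell_{t',j}\le\ell_{t,j}+2\log\log(et'/t).
\end{equation}
Since $\sum_{j\le k}\log(k/j)\le k$, we have $\sum_{j\le k}\ell_{t,j}\le2k\ell_{t,k}$. Also,
$k\mu_k^2$ increases on $[1,p]$, so $s\ell_{t,s}\ge\log(ep)$.

\subsection{Decomposition of the update}
The point $\beta_t$ lies in $\cK$ and is $\cF_{t-1}$-measurable. Write
\begin{equation}\label{eq:incr}
V_t-V_{t-1}=\nabla f_t(\beta^*)+\{\nabla f_t(\beta_t)-\nabla f_t(\beta^*)\}
+(t-1)\{\nabla f_t(\beta_t)-\nabla f_t(\beta_{t-1})\}.
\end{equation}
Its conditional mean is $t\nabla L(\beta_t)-(t-1)\nabla L(\beta_{t-1})$. We have
$\|\beta_t-\beta^*\|\le3\nu$ and $(t-1)\|\beta_t-\beta_{t-1}\|\le\tau\nu$, so its conditional
$\psi_1$-norm is at most $\Gamma M(4+\tau)\nu$. Define $-MZ_t$ as \eqref{eq:incr} minus its
conditional mean. Summing over $t$ proves Proposition~\ref{pr:noise}.

Put $F(\beta)=\beta-\nabla L(\beta)/M$ and $G_t(\beta)=\Pi\cT_t(F(\beta)+\xi_t)$, so that
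$\hb_t=G_t(\beta_t)$. The map $F$ fixes $\beta^*$ and is $(1-2\epsilon)$-Lipschitz on $\cK$.
Convex proximal maps are nonexpansive, so $\cT_t$ has Lipschitz constant at most
$(\gamma+1)/(\gamma-1)=1+\epsilon$. Thus, on every sample path, $G_t:\cK\to\cK$ is
$\rho$-Lipschitz.

\subsection{Tracking under the speed limit}
The next lemma is deterministic. We apply it to the constant path $\beta^*$ here, and to a
moving path in Section~\ref{sec:select}.

\begin{lemma}[Tracking]\label{le:track}
Let $N\ge2$ and $T=\lceil N/2\rceil$. Suppose $a_t\in\cK$ and $d_t\in\R^p$, $T\le t\le N$,
satisfy
\[
a_{t+1}=a_t+h_td_t\ \ (t<N),\qquad th_t\|d_t\|\le\nu,\qquad\|G_t(a_t)-a_t-d_t\|\le w .
\]
Then $\|\beta_N-a_N\|+\|\hb_N-a_N-d_N\|\le C(w+\nu/N)$.
\end{lemma}

\begin{proof}
Put $e_t=\|\beta_t-a_t\|$ and $u_t=\hb_t-\beta_t$. Contraction gives
$\|\hb_t-a_t-d_t\|\le\rho e_t+w$, so it suffices to bound $e_N$. From
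\[
\beta_{t+1}-a_{t+1}=(1-\theta_t)(\beta_t-a_t)+\theta_t(\hb_t-a_t-d_t)-(h_t-\theta_t)d_t
\]
we get $e_{t+1}\le e_t-\theta_t(\epsilon e_t-w)+(h_t-\theta_t)\|d_t\|$.

Call step $t$ clipped if $\theta_t<h_t$. At such a step $\theta_t\|u_t\|=\tau\nu/t$. Hence
$h_t\|d_t\|\le\theta_t\|u_t\|/\tau$, and in particular $\|d_t\|\le\|u_t\|/2$. Together with
$\|u_t\|\le\|d_t\|+2e_t+w$, this gives
\[
\|u_t\|\le4e_t+2w,\qquad h_t\|d_t\|\le\theta_t(\epsilon e_t/2+w).
\]
So at every step, clipped or not, $e_{t+1}\le e_t-\theta_t(\epsilon e_t/2-2w)$. With
$\bar e_t=(e_t-4w/\epsilon)_+$ it follows that
\[
\bar e_{t+1}\le(1-\epsilon\theta_t/2)\,\bar e_t .
\]
If $\bar e_N\le w$ we are done. Otherwise $\bar e_t>w$ throughout. At a clipped step we then
have $\|u_t\|\le20\bar e_t/\epsilon$, so $\bar e_t$ falls by at least
$\epsilon^2\tau\nu/(40N)=25\nu/N$. As $\bar e_T\le4\nu$, fewer than $N/6$ steps are clipped.
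There are $\lfloor N/2\rfloor\ge N/3$ steps in total, so at least $N/6$ of them have
$\theta_t=h_t\ge h_N$. Therefore $\bar e_N\le4\nu\exp(-\epsilon Nh_N/12)\le C\nu/N$.
\end{proof}

\subsection{The general batch}
Let $[n/2,n)$ be the $r$-th dyadic interval that contains some $N_b$, and put
$x=\log(2r^2/\delta)>1$. Then $x_b=x$ whenever $N_b$ lies in this interval. If
$n\ge\max\{x,\log(ep)\}$, apply Lemma~\ref{le:noise} to the $Z_i$ with these $n$ and $x$. The
failure probabilities sum to at most $\sum_r\delta/(2r^2)<\delta$. Work on the intersection of
these events, and fix $N=N_b\ge\log(ep)$.

\paragraph{Error bound}
If $k_b+x_b>N$, then \eqref{eq:main} follows from $\|\hb_N-\beta^*\|\le3\nu$. Otherwise $N\ge2$.
Every $t\in[N/2,N]$ lies in $[n/4,n]$ and has $\lambda_{t,j}\le2\lambda_{N,j}$.
Lemma~\ref{le:denoise} with $k=k_b$ gives $\|G_t(\beta^*)-\beta^*\|\le w$ for these $t$, where
$w^2$ is of the order of the right side of \eqref{eq:main}. Lemma~\ref{le:track} with
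$a_t=\beta^*$ and $d_t=0$ proves \eqref{eq:main}. It gives the same bound for
$\|\beta_N-\beta^*\|^2$.

For (a), note that $k_b\le s$ and $|\beta^*|_{(j)}<2\gamma\lambda_{N,j}$ for $j>k_b$. Now use
$\sum_{j\le s}\ell_{N,j}\le2s\ell$. When $N_b<\log(ep)$, part (a) follows from the bound $3\nu$.
Under the condition in (b) we have $k_b=s$, which proves (b).

\paragraph{Sparsity}
Under the conditions of (c), part (a) gives $\|\hb_N-\beta^*\|<\nu$. So $\hb_N$ is interior to
$\cK$ and equals $\cT_N(z)$, where $z=F(\beta_N)+\xi_N$. Let $k$ be the support size of either
proximal map in $\cT_N(z)$, and suppose $k\ge2s$. By Lemma~\ref{le:prox}(ii), at least $k/2$
indices of that support lie outside $S$ and have $|z_j|\ge\lambda_{N,k}$. Using \eqref{eq:xi},
\[
\sqrt{k/2}\,\lambda_{N,k}\le\Big(\sum_{j\le k}|\xi_N|_{(j)}^2\Big)^{1/2}+\|\beta_N-\beta^*\|
\le C_0\nu\sqrt{2k\mu_k^2/N}+C\nu\sqrt{s\ell/N}.
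\]
For $A\ge4C_0$, the first term on the right is at most half of the left side. By
\eqref{eq:ell}, $k\ell_{N,k}\le Cs\ell_{N,s}\le Cs\{1+\log(k/s)\}\ell_{N,k}$. This forces
$k\le Cs$ and proves (c). \qed

\section{Proof of Theorem~\ref{th:select}}\label{sec:select}

\subsection{A linear reference path}
Write $\lambda_t$ for the flat threshold. Fix $N$ satisfying \eqref{eq:cond}, and note that
$\ell_N\le2y_N$. Let $T=\lceil N/2\rceil$ and $Q=H_{SS}/M$. The eigenvalues of $Q$ lie in
$[2\epsilon,1]$. For $T\le t\le N$, define vectors supported on $S$ by
\begin{gather*}
d_T=0,\qquad d_{t+1}=(I-h_tQ)d_t+(\xi_{t+1}-\xi_t)_S,\\
\Delta_t=Q^{-1}\{(\xi_t)_S-d_t\},\qquad a_t=\beta^*+\Delta_t .
\end{gather*}
Then $a_{t+1}=a_t+h_td_t$. Set $z_t^\circ=\beta^*+(I-H/M)\Delta_t+\xi_t$. Its restriction to $S$
is $a_t+d_t$. Moreover $z_t^\circ-\beta^*=E_1\xi_t+E_2d_t$, for deterministic matrices $E_1,E_2$
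of norm at most $C$ that do not depend on $t$ or $N$.

Solving the recursion gives
\[
d_t=\sum_{i=T}^{t-1}\Phi_i\Big(\frac{Z_{i+1}}{i+1}-\frac{Z_1+\dots+Z_i}{i(i+1)}\Big)_S,\qquad
\Phi_i=\prod_{l=i+1}^{t-1}(I-h_lQ).
\]
Here $\|\Phi_i\|\le(1-2\epsilon h_N)^{t-1-i}$, so $\sum_i\|\Phi_i\|\le CN/\log(eN)$. Therefore
$d_t=\sum_{l\le t}B_l(Z_l)_S$ with deterministic matrices $B_l$ satisfying
$\|B_l\|\le\mathbf 1\{l>T\}\|\Phi_{l-1}\|/T+C/(N\log(eN))$. In particular,
\begin{equation}\label{eq:B}
\max_l\|B_l\|\le\frac CN,\qquad\sum_l\|B_l\|^2\le\frac C{N\log(eN)} .
\end{equation}

We claim that, on an event $\mathcal E$ of probability at least $1-\delta$, for all such $N$
and $t$,
\begin{align}
\|(\xi_t)_S\|&\le C\nu\sqrt{(s+\ell_N)/N},&\|E_1\xi_t\|_\infty&\le C\nu\sqrt{\ell_N/N},\label{eq:e1}\\
\|d_t\|&\le C\nu\sqrt{y_N/(N\log(eN))},&\|E_2d_t\|_\infty&\le C\nu\sqrt{\ell_N/N}.\label{eq:e2}
\end{align}
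For \eqref{eq:e1} and $N\in[2^{a-1},2^a)$, use Lemma~\ref{le:bern} with horizon $2^a$ and level
$\log(8pa^2/\delta)\le C\ell_N$. Apply it to $(Z_i)_S$ and to each coordinate of $E_1Z_i$. For
\eqref{eq:e2}, apply it in the same way for each pair $(N,t)$, with \eqref{eq:B} and level
$x'=\log(8pN^3/\delta)$. For a coordinate of $E_2d_t$ this gives
$C\nu\{\sqrt{x'/(N\log(eN))}+x'/N\}$. That is of the stated order, because
$x'\le C\ell_N\log(eN)$ and $x'\log(eN)\le CN$. In the other three bounds, too, \eqref{eq:cond}
absorbs the linear term of Lemma~\ref{le:bern}. Each of the four families fails with
probability at most $\delta/4$. The constants in \eqref{eq:e1} and \eqref{eq:e2} do not depend
on $A$ or $\omega$.

\subsection{Sign recovery}
Work on $\mathcal E$. By \eqref{eq:ell}, $\ell_t\le\ell_N\le3\ell_t$. For large $A_0$, and then
large $C_1$, we obtain
\[
\|z_t^\circ-\beta^*\|_\infty\le\lambda_t/2,\qquad\bmin\ge(\gamma+1)\lambda_t .
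\]
Thus $\cT_t(z_t^\circ)=a_t+d_t$. Since $y_N/\log(eN)\le s+\ell_N$, we also have
$\|\Delta_t\|+\|d_t\|\le C\nu\sqrt{(s+\ell_N)/N}\le\nu/2$. So $a_t$ and $a_t+d_t$ lie in $\cK$.
Next, $th_t\|d_t\|\le C\nu\sqrt{y_N\log(eN)/N}\le\nu$. Finally, by Assumption~\ref{as:hess},
\begin{equation}\label{eq:w}
\|G_t(a_t)-a_t-d_t\|\le2\|F(a_t)+\xi_t-z_t^\circ\|\le2\omega\|\Delta_t\|^2/\nu .
\end{equation}
Let $z_N=F(\beta_N)+\xi_N$. Lemma~\ref{le:track} and \eqref{eq:w} yield
\begin{equation}\label{eq:close}
\|\beta_N-a_N\|+\|\hb_N-a_N-d_N\|+\|z_N-z_N^\circ\|\le C\nu\,\frac{\omega(s+\ell_N)+1}N .
\end{equation}
In particular $\hb_N$ is interior to $\cK$, so $\hb_N=\cT_N(z_N)$. A wrong sign at $j$ requires
$|z_{N,j}-z_{N,j}^\circ|\ge\lambda_N/2$. The number of wrong signs is therefore at most
\[
\frac{4\|z_N-z_N^\circ\|^2}{\lambda_N^2}\le\frac{C\omega^2s^2}{N\ell_N}+\frac{C(1+\omega^2)\ell_N}N .
\]
The last term is at most $1/2$ for large $C_1$. A nonnegative integer that is at most $u+1/2$,
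with $u\ge0$, is at most $2u$. This proves (a).

\subsection{Efficiency}
On $\mathcal E$, apply \eqref{eq:e1}, \eqref{eq:e2} and \eqref{eq:close} with each $t\ge N_*$ as
the terminal time. They give $\|\beta_t-\beta^*\|\le C\nu\sqrt{y_t/t}$ and
$\|\hb_t-\beta_t\|\le C\nu\sqrt{y_t/(t\log(et))}$. Hence
$t\|\beta_{t+1}-\beta_t\|\le C\nu\sqrt{y_t\log(et)/t}$. For $t=qN_*$, condition \eqref{eq:cond}
at $N_*$ gives $y_t\log(et)/t\le(1+\log q)^2/q\le Cq^{-1/2}$. Using the speed limit for
$i\le N_*$, we conclude that on $\mathcal E$, for all $i$,
\[
\chi_i:=\|\beta_i-\beta^*\|+(i-1)\|\beta_i-\beta_{i-1}\|\le\bar\chi_i:=C\nu\min\{1,(N_*/i)^{1/4}\}.
\]
Put $Z_i'=Z_i+\nabla f_i(\beta^*)/M$. The variable $\chi_i$ is predictable. By \eqref{eq:incr},
the vectors $Z_i'\mathbf 1\{\chi_i\le\bar\chi_i\}$ are martingale differences with conditional
$\psi_1$-norm at most $C\bar\chi_i$. On $\mathcal E$ they equal $Z_i'$.

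Now fix $N=N_b\ge N_*$. We have $\sum_{i\le N}\bar\chi_i^2\le C\nu^2\sqrt{N_*N}$ and
$s+x\le N_*$. By Lemma~\ref{le:bern}, on $\mathcal E$ and outside an event of probability
$e^{-x}$,
\begin{equation}\label{eq:lin}
\|\beta^*+Q^{-1}(\xi_N)_S-\beta_N^{\rm or}\|=\Big\|\frac{Q^{-1}}N\sum_{i\le N}(Z_i')_S\Big\|
\le C\nu\sqrt{\frac{s+x}N}\Big(\frac{N_*}N\Big)^{1/4}.
\end{equation}
For this $N$, Lemma~\ref{le:bern} and \eqref{eq:B} also give, outside an event of probability
$3e^{-x}$,
\[
\max_{T\le t\le N}\|(\xi_t)_S\|+\max_{T\le t\le N}\|d_t\|\le C\nu\sqrt{\frac{s+x}N},\qquad
\|d_N\|\le C\nu\sqrt{\frac{s+x}{N\log(eN)}} .
\]
The second maximum uses level $x+\log N$ at each $t$. By \eqref{eq:w} and
Lemma~\ref{le:track},
\[
\|\hb_N-a_N-d_N\|\le C\nu\,\frac{s+x}N\le C\nu\sqrt{\frac{s+x}{N\log(eN)}} .
\]
Since $a_N=\beta^*+Q^{-1}\{(\xi_N)_S-d_N\}$, these bounds and \eqref{eq:lin} prove (b). \qed

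\section{Proof of Theorem~\ref{th:drift} and Proposition~\ref{pr:lower}}

\subsection{Changing distributions}
Let $F_k$ be the average of the maps $\beta\mapsto\beta-\E\nabla f_t(\beta)/M$ over block $k$. It
fixes $\beta^*$ and is $(1-2\epsilon)$-Lipschitz on $\cK$. We can write
$\vartheta_k=\Pi\cT_{T_k}(F_k(\vartheta_{k-1})+\xi^{(k)})$, where $\xi^{(k)}$ is an average of
$T_k$ martingale differences with conditional $\psi_1$-norm at most $C\nu$. Therefore
\begin{equation}\label{eq:rec}
\|\vartheta_k-\beta^*\|\le\rho\|\vartheta_{k-1}-\beta^*\|+w_k,\qquad
w_k:=\|\Pi\cT_{T_k}(\beta^*+\xi^{(k)})-\beta^*\|\le3\nu .
\end{equation}
Suppose $J$ blocks are complete at time $N=N_b$. If $J=0$, then $N\le3\log(ep)$, so (a) is
trivial and the other claims are vacuous. Otherwise $T_{J-i}\asymp N\rho^{\zeta i}$ for
$0\le i<J$, and $\rho^J\le C\{\log(ep)/N\}^{1/\zeta}$.

A dyadic interval of values of $N$ gives at most a constant number $C'$ of values of $J$. For
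each of them, apply Lemma~\ref{le:noise} to block $J-i$ at level $x_b+\log(2C')+i$, whenever
this level is at most $T_{J-i}$. The total failure probability is at most $\delta$. Now use
Lemma~\ref{le:denoise} with the largest $k$ that meets its signal condition. If $s$ plus the
level exceeds $T_{J-i}$, use $w_{J-i}\le3\nu$ instead. In both cases,
\[
w_{J-i}\le\frac{C\nu}{\sqrt{T_{J-i}}}\big(\sqrt{s+x_b+i}+I_i\sqrt{s\ell}\big),\qquad
I_i=\mathbf 1\{T_{J-i}\bmin^2<\gamma^2A^2\nu^2\ell\}.
\]
Unrolling \eqref{eq:rec} and using $\zeta\le1$, we get
\[
\|\vartheta_J-\beta^*\|\le3\nu\rho^J+\frac{C\nu}{\sqrt N}\sum_{i<J}\rho^{i/2}
\big(\sqrt{s+x_b+i}+I_i\sqrt{s\ell}\big).
\]
As $\rho^J\le C\sqrt{\log(ep)/N}$, this proves (a). The same recursion gives (a) for
$\vartheta_{J-1}$. The sparsity argument for Theorem~\ref{th:main}, applied to
$z=F_J(\vartheta_{J-1})+\xi^{(J)}$ with $T_J\asymp N$, then proves (c).

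Under the oracle condition of Theorem~\ref{th:drift}, $I_i=1$ implies
$\rho^{\zeta i}\le\ell^{-\zeta}$. Hence $\sum_i\rho^{i/2}I_i\sqrt\ell\le C$. Also
$N\ge\log^{1+\zeta}(ep)$ gives $\rho^J\le CN^{-1/(1+\zeta)}\le CN^{-1/2}$. The oracle bound
follows. \qed

\subsection{Lower bound}
We adapt the sequential testing idea of \cite{Fa,DH} to the given schedule. Discard the dyadic
intervals whose left endpoint is below $9x$, and keep every fifth remaining visited interval.
This gives batches $b_1<\dots<b_J\le B$ with
\[
N_{b_1}\ge9x,\qquad N_{b_{i+1}}\ge9N_{b_i},\qquad J\ge\{r_B-\log_2(18x)\}/5 .
\]
Put $\alpha_i=\sigma\sqrt{x/N_{b_i}}$. Then $3\alpha_1\le\sigma$ and
$3\alpha_{i+1}\le\alpha_i$. Let $\mathcal A_i$ be the event that $i$ is the first index with
$|\widetilde\beta_1^{(b_i)}-\beta_1^\circ|\ge2\alpha_i$.

When $\phi=3\alpha_i$, the assumed accuracy implies $\mathcal A_i$, so
$\PP_{3\alpha_i}(\mathcal A_i)\ge1/2$. The event depends on the first $N_{b_i}$ observations.
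Their likelihood ratio with respect to $\phi=0$ has second moment
$\exp(9N_{b_i}\alpha_i^2/\sigma^2)=e^{9x}$. By Cauchy--Schwarz,
$\PP_0(\mathcal A_i)\ge e^{-9x}/4$. The events $\mathcal A_i$ are disjoint, and each violates the
assumed accuracy at $\phi=0$. Thus $J\le4\delta e^{9x}$. \qed

\section{Proof of the GLM example}

\subsection{Verify Assumptions~\ref{as:curv}--\ref{as:hess}}
We drop the index $t$. Since $\E(Y\mid X)=g'(X\beta^*)$, we have $\nabla L(\beta^*)=0$. Also
$\nabla^2L(\beta)=\E\{g''(X\beta)X^\top X\}\preceq KU\,I$, so we take $M=KU$. In case (i), take
$m=1/(KU)$. In case (ii), for $\|u\|=1$ and $\|\beta\|\le R_0$, Cauchy--Schwarz gives
\[
\E\big[(Xu)^2\mathbf 1\{|X\beta|>D\}\big]\le CKe^{-D^2/(2KR_0^2)}\le1/(2K)
\]
for a suitable $D=D(K,R_0)$. So $m=\min_{|z|\le D}g''(z)/(2K)$ works.

Put $z=X\beta^*$ and $\varepsilon=Y-g'(z)$. For every real $u$,
\[
\E(e^{u\varepsilon}\mid X)=\exp\big[\{g(z+u\sigma^2)-g(z)-u\sigma^2g'(z)\}/\sigma^2\big]
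\le e^{u^2\sigma^2U/2}.
\]
The $\psi_1$-norm of a product is at most the product of the $\psi_2$-norms
\cite[Lemma 2.7.7]{Ve}. Hence $\|\nabla f(\beta^*)\|_{\psi_1}\le C\sigma\sqrt{KU}$ and
$\|\nabla f(\beta)-\nabla f(\beta')\|_{\psi_1}\le KU\|\beta-\beta'\|$. This is
Assumption~\ref{as:tail} with an absolute constant $\Gamma$.

If $g''$ is $C_g$-Lipschitz, then for $\Delta=\beta-\beta^*$,
\[
\|\nabla L(\beta)-H\Delta\|\le\frac{C_g}2\sup_{\|u\|=1}\E\{|Xu|(X\Delta)^2\}
\le CC_gK^{3/2}\|\Delta\|^2,
\]
which is Assumption~\ref{as:hess}.

\subsection{Proof of Theorem~\ref{th:glm} and Proposition~\ref{pr:warm}}
Only \eqref{eq:glm} remains in Theorem~\ref{th:glm}. It is part (a) of Theorem~\ref{th:main} or
Theorem~\ref{th:drift} with $\delta=p^{-2}$, because $\log(ep)\le s\log(ep/s)$.

For Proposition~\ref{pr:warm}, run \eqref{eq:block} $J$ times on fresh data, with $\zeta=1$, the
sorted rule, and $\nu=2^J\sigma,\dots,2\sigma$ in turn. Start the first run at zero and each
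later run at the preceding output. In case (i) the constants do not depend on $\nu$ or
$\beta_0$. Condition on the earlier runs, and apply part (a) to a single batch at level
$\delta/J$. It shows that $C\{s\log(ep/s)+\log(J/\delta)\}$ observations reduce the error bound
from $\nu$ to $\nu/2$. A union bound completes the proof. \qed

\section{Technical lemmas}\label{sec:lem}
Say that adapted vectors $Z_i$ have deterministic \emph{scales} $v_i$ if
\[
\E(e^{u^\top Z_i}\mid\cF_{i-1})\le e^{v_i^2\|u\|^2}\qquad\text{whenever }v_i\|u\|\le1 .
\]
A martingale difference with conditional $\psi_1$-norm at most $v$ has scale $Cv$
\cite[Proposition 2.7.1]{Ve}. Multiplication by a deterministic matrix $B$ multiplies the scale
by at most $\|B\|$. Write $W_t=\sum_{i\le t}Z_i$. The constants in the next two lemmas are
absolute.

\begin{lemma}[Bernstein's inequality]\label{le:bern}
Let $Z_i\in\R^d$ have scales $v_i$. For each level $x>0$, with probability at least $1-e^{-x}$,
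\[
\max_{t\le n}\|W_t\|\le C\Big\{\Big((d+x)\sum_{i\le n}v_i^2\Big)^{1/2}+(d+x)\max_{i\le n}v_i\Big\}.
\]
\end{lemma}

\begin{proof}
For a unit vector $u$ and $0<\alpha\le1/\max_iv_i$, the process
$\exp(\alpha u^\top W_t-\alpha^2\sum_{i\le t}v_i^2)$ is a nonnegative supermartingale. By Ville's
inequality, $\max_{t\le n}u^\top W_t\le\alpha\sum_{i\le n}v_i^2+y/\alpha$ with probability at
least $1-e^{-y}$. Take $y=x+d\log5$ and optimize $\alpha$. Then take a union bound over a
$1/2$-net of the sphere with at most $5^d$ points.
\end{proof}

Let $S_k$ index the $k$ largest magnitudes of $\beta^*$, with ties broken deterministically.

\begin{lemma}[Ordered noise]\label{le:noise}
Let $Z_i\in\R^p$ have scale $v$, and suppose $1\le x\le n$ and $\log(ep)\le n$. With probability
at least $1-e^{-x}$, for all $t\le n$ and $k\le\min\{n,p\}$,
\[
\|(W_t)_{S_k}\|^2\le Cv^2n(k+x),\qquad
\sum_{j=1}^p\big(|W_t|_{(j)}-18v\sqrt n\,\mu_j\big)_+^2\le Cv^2nx .
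\]
\end{lemma}

\begin{proof}
The first bound is Lemma~\ref{le:bern} at level $x+k+1$. Summed over $k\ge1$, it fails with
probability at most $e^{-x}/4$.

Let $j_0$ be the largest $j\le p$ with $j\mu_j^2\le x$, or zero if there is none. There are at
most $e^x$ sets of size $j_0$, and $j_0\le x$. Lemma~\ref{le:bern} at level $2x+1$ gives
$\max_{t\le n}\sum_{j\le j_0}|W_t|_{(j)}^2\le Cv^2nx$, except with probability $e^{-x-1}$.

Fix $j>j_0$ and put $q=\lceil x/\mu_j^2\rceil\le j$. Then
$\max\{x,\mu_j^2\}\le q\mu_j^2\le2n$. Let $\eta$ be uniform on the vectors in $\{0,\pm1\}^p$ with
$q$ nonzero entries, and let $\alpha=\mu_j/(v\sqrt{2n})$. Since $v\|\alpha\eta\|\le1$,
\[
\Lambda_t=\E_\eta\exp(\alpha\eta^\top W_t-tv^2\alpha^2q)
\]
is a nonnegative supermartingale with $\Lambda_0=1$. The chance that $\eta$ is supported on the
$j$ largest entries of $W_t$, with matching signs, is at least
\[
2^{-q}\binom jq\Big/\binom pq\ge\Big(\frac j{2ep}\Big)^q\ge e^{-2q\mu_j^2}.
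\]
So $|W_t|_{(j)}>9v\sqrt{2n}\,\mu_j$ at some $t\le n$ implies
$\Lambda_t\ge e^{(9-2-1/2)q\mu_j^2}\ge e^{3x+3\mu_j^2}$. By Ville's inequality, this has
probability at most $e^{-3x}(j/ep)^3$. The sum of these probabilities over
$j=2^a(j_0+1)\le p$ is less than $e^{-x}/4$. Every index $j'>j_0$ lies in $[j,2j)$ for one such
$j$. Then $|W_t|_{(j')}\le|W_t|_{(j)}$ and $\mu_j^2\le2\mu_{j'}^2$. So on the remaining event, all
terms with index above $j_0$ vanish.
\end{proof}

Take $v=C\nu$ and $\xi_t=W_t/t$. On the event of Lemma~\ref{le:noise}, for $n/4\le t\le n$ and
$k\le\min\{n,p\}$,
\begin{equation}\label{eq:xi}
\|(\xi_t)_{S_k}\|^2\le\frac{C\nu^2(k+x)}t,\qquad
\sum_j\Big(|\xi_t|_{(j)}-\frac{C_0\nu\mu_j}{\sqrt t}\Big)_+^2\le\frac{C\nu^2x}t,
\end{equation}
where $C_0$ does not depend on $A$.

\begin{lemma}[Sorted proximal map]\label{le:prox}
(i) If $(|z_j|-\lambda_j)_+$ is nonincreasing in $j$, then
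$P_\lambda(z)_j=\sign(z_j)(|z_j|-\lambda_j)_+$.
(ii) If $P_\lambda(z)$ has exactly $k\ge1$ nonzero entries, then $|z_j|\ge\lambda_k$ on its
support.
\end{lemma}

\begin{proof}
(i) The stated vector minimizes $\frac12\|u-z\|^2+\sum_j\lambda_j|u_j|$. By rearrangement, this
objective is at most the sorted objective everywhere, and the two agree at that vector.

(ii) Let $u=P_\lambda(z)$, and move a nonzero $u_j$ toward zero by a small $\alpha>0$. Its rank
stays at most $k$, so the penalty falls by at least $\alpha\lambda_k$. The quadratic term rises
by $\alpha\sign(u_j)(z_j-u_j)+\alpha^2/2$. Optimality gives
$\sign(u_j)(z_j-u_j)\ge\lambda_k$.
\end{proof}

\begin{lemma}[Denoising]\label{le:denoise}
Suppose \eqref{eq:xi} holds, $A\ge C_0$, and either $k=0$ or
$|\beta^*|_{(k)}\ge\gamma\lambda_{t,k}$. Then
\[
\|\cT_t(\beta^*+\xi_t)-\beta^*\|^2\le C\Big\{\sum_{j>k}|\beta^*|_{(j)}^2+\nu^2\,\frac{k+x}t\Big\}.
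\]
\end{lemma}

\begin{proof}
Write $\lambda_j=\lambda_{t,j}$ and $\xi=\xi_t$. The map $\cT_t$ commutes with permutations. So
we may list $S_k$ first, by decreasing $|\beta_j^*|$, and then the other indices, by decreasing
$|\xi_j|$. Define
\[
z_j=\beta_j^*+\gamma(\lambda_j-\lambda_k)\sign\beta_j^*\quad(j\le k),\qquad
z_j=\sign(\xi_j)\min\{|\xi_j|,\lambda_j\}\quad(j>k).
\]
For $j\le k$, both $|z_j|-\gamma\lambda_j=|\beta_j^*|-\gamma\lambda_k$ and $|z_j|-\lambda_j$ are
nonnegative and nonincreasing. Lemma~\ref{le:prox}(i) applies to both proximal maps and gives
$\cT_t(z)=z_{S_k}$. Since $\cT_t$ is $2$-Lipschitz,
\begin{align*}
\|\cT_t(\beta^*+\xi)-\beta^*\|^2&\le\big(2\|\beta^*+\xi-z\|+\|z_{S_k}-\beta^*\|\big)^2\\
&\le C\Big\{\|\beta^*_{S_k^c}\|^2+\|\xi_{S_k}\|^2+\sum_{j\le k}(\lambda_j-\lambda_k)^2
+\sum_{i\le p-k}(|\xi|_{(i)}-\lambda_{k+i})_+^2\Big\}.
\end{align*}
The second term is bounded by \eqref{eq:xi}. By \eqref{eq:ell}, the third is at most
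$A^2\nu^2t^{-1}\sum_{j\le k}\log(k/j)\le A^2\nu^2k/t$. For the fourth,
\[
(|\xi|_{(i)}-\lambda_{k+i})_+\le\big(|\xi|_{(i)}-C_0\nu\mu_i/\sqrt t\big)_+
+C_0\nu(\mu_i-\mu_{k+i})/\sqrt t .
\]
Since $0\le\mu_i-\mu_{k+i}\le\frac12\log(1+k/i)$, we have
$\sum_i(\mu_i-\mu_{k+i})^2\le\frac k4\int_0^\infty\log^2(1+1/u)\,du\le Ck$. Together with
\eqref{eq:xi}, this completes the proof.
\end{proof}

\end{document}
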